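\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Undiscounted Formulations of Discounted Markov Decision Processes:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zanon, Gros and Palladino according to which a weakly
stable discounted Markov Decision Process (MDP) has the same optimal policy as
an undiscounted MDP with a modified stage cost. When the minimum is taken over
all policies, the theorem is false, even in its authors' linear quadratic
example, so it cannot be proved as printed. We prove it, with one inequality and
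one limit, under a transversality condition on the competing policies. The
condition is also necessary when the system is deterministic or the modified
cost is nonnegative. If optimal actions are unique, it holds automatically for
stabilizing policies, and for all policies in compact continuous problems.
\end{abstract}

\section{Introduction}

MDPs are usually solved with a discounted cost, whereas stability guarantees in
Model Predictive Control (MPC) are mostly available without discounting. Zanon,
Gros and Palladino~\cite{ZGP} connect the two settings by moving the discount
factor into the stage cost. Their main result,
\cite[Theorem~2]{ZGP},\footnote{Statements and numbering of
\cite{ZGP,KZG,ZG,Ber} refer to the arXiv versions.} asserts that this preserves
the optimal policy and shifts the value functions by a constant, provided that
the expected optimal value converges along optimal trajectories.

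The proof in~\cite{ZGP} uses a finiteness lemma and a telescopic sum to evaluate
the discounted optimal policy, and then shows that this policy is greedy for its
own undiscounted action-value function. Without discounting, that property does
not imply optimality. The proof in~\cite[Theorem~2]{KZG} writes the cost of every
policy as a sum of advantages plus a boundary term, but does not account for the
dependence of that term on the policy. For deterministic systems with compact
constraints, \cite[Theorem~3]{ZG} does control the boundary term, by means of
strict dissipativity and a Lyapunov argument.

The gap cannot be closed in general, because the unrestricted statement is false.
Our aim is therefore a short proof of what is true. We condition backwards in
time, so that no expectations have to be cancelled. This removes the finiteness
lemma and the tail assumption of~\cite{ZGP}, needs no dissipativity, and gives
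the value and the optimality of the policy in one step.

The method is the classical martingale verification argument of gambling theory,
see~\cite{Sud}, and its finite-horizon part is the inequality form of the
identity in~\cite[Theorem~1]{KZG}. Restricting the competing policies by their
behavior at infinity is also classical, both in linear quadratic
control~\cite{Wil} and in dynamic programming~\cite[Section~3]{Ber}. The same
boundary term is known in reward shaping~\cite{Grz}, and the invariant measures
we use are standard tools for average-cost problems~\cite{HL}. What we add are
the counterexamples, the corrected statement, and the observation that the
assumption of~\cite{ZGP}, although it concerns one policy only, controls all
stabilizing policies when optimal actions are unique.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:equiv} contains
the whole proof of the corrected theorem and discusses its sharpness.
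Section~\ref{sec:stab} identifies cases in which the added condition is
automatic. The counterexamples are in Section~\ref{sec:ex}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We consider an MDP on Borel spaces with state $s$, action $a$, successor state
$s_+$ and stage cost $L(s,a)\in\mathbb{R}\cup\{+\infty\}$, where $+\infty$
encodes a violated constraint. All functions are measurable. A policy $\pi$ is a
state feedback, and $\E_\pi$ is the expectation over trajectories with $s_0=s$
and $a_k=\pi(s_k)$. As in~\cite{ZGP}, the problems are taken to be well posed:
the expectations which define costs exist, possibly with infinite values.

\subsection{The Discounted MDP}

Fix $0<\gamma\le1$. We write $V$, $Q$ and $\pi_\star$ for the optimal discounted
value function, action-value function and policy. As in~\cite{ZGP}, they satisfy
the Bellman equations
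\begin{equation}\label{eq:bellman}
Q(s,a)=L(s,a)+\gamma\,\E[V(s_+)\mid s,a],\qquad
V(s)=Q(s,\pi_\star(s))=\min_a Q(s,a).
\end{equation}
Let $\cX$ be the set on which $V$ is finite. We call $(s,a)$ \emph{feasible} if
$s\in\cX$ and $Q(s,a)<\infty$, and denote the set of such pairs by $\cZ$. At a
feasible pair, $L$ is finite and $V(s_+)$ is integrable, so $s_+\in\cX$ almost
surely. In particular, starting in $\cX$, policy $\pi_\star$ almost surely
visits only feasible pairs.

\subsection{The Undiscounted MDP}

The modified stage cost of~\cite{ZGP} is
\[
\tilde L(s,a):=L(s,a)+(\gamma-1)\,\E[V(s_+)\mid s,a],\qquad (s,a)\in\cZ .
\]
Outside $\cZ$ this formula may be undefined. There we set $\tilde L:=+\infty$,
following~\cite{KZG}, and any sum containing such a term is $+\infty$.
Equation~\eqref{eq:bellman} then reads
\begin{equation}\label{eq:key}
\tilde L(s,a)+\E[V(s_+)\mid s,a]=Q(s,a)\ \ge\ V(s),\qquad (s,a)\in\cZ,
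\end{equation}
with equality for $a=\pi_\star(s)$. For a policy $\pi$ we define
\[
J_N^\pi(s):=\E_\pi\Big[\sum_{k=0}^{N-1}\tilde L(s_k,a_k)\Big],\qquad
m_N^\pi(s):=\E_\pi[V(s_N)],\qquad
\tilde V_\pi(s):=\limsup_{N\to\infty}J_N^\pi(s),
\]
where $m_N^\pi$ is read as $+\infty$ if it is undefined. The upper limit agrees
with the limit used in~\cite{ZGP} whenever the latter exists. Given a class $\Pi$
of policies containing $\pi_\star$, the optimal undiscounted value functions are
\[
\tilde V_\star(s):=\inf_{\pi\in\Pi}\tilde V_\pi(s),\qquad
\tilde Q_\star(s,a):=\tilde L(s,a)+\E[\tilde V_\star(s_+)\mid s,a].
\]

\section{Equivalence of the Two Formulations}\label{sec:equiv}

We begin with a finite horizon and terminal cost $V$, for which the realized
cost is
\[
M_N:=\sum_{k=0}^{N-1}\tilde L(s_k,a_k)+V(s_N).
\]

\begin{theorem}\label{thm:finite}
Let $s\in\cX$ and $N\ge1$. Then every policy satisfies
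$\E_\pi[M_N]\ge Q(s,\pi(s))$, and $\E_{\pi_\star}[M_N]=V(s)$.
\end{theorem}

\begin{proof}
If one of the first $N$ pairs is infeasible with positive probability, then
$\pi\ne\pi_\star$ and $\E_\pi[M_N]=+\infty$. Otherwise \eqref{eq:key} gives
$\E_\pi[M_{k+1}\mid s_0,\dots,s_k]\ge M_k$ for $k<N$, with equality under
$\pi_\star$. Integrating out $s_N,s_{N-1},\dots$ in this order yields
\[
\E_\pi[M_N]\ge\dots\ge\E_\pi[M_1]=Q(s,\pi(s)),
\]
with equalities under $\pi_\star$. No finiteness assumption is needed here. The
inequality is trivial unless $M_N$ has an integrable positive part, and this
property passes from $M_{k+1}$ to $M_k$. The equalities use only the tower
property, which holds whenever the expectation exists.
\end{proof}

Thus the optimal finite-horizon value is $V$ and, by~\eqref{eq:key}, the optimal
action value is $Q$, which is \cite[Theorem~1]{ZGP}. To remove the terminal cost
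we use the hypothesis of the original theorem, \cite[Assumption~3]{ZGP}.

\begin{assumption}\label{ass}
There are a nonempty set $\cS\subseteq\cX$ and a constant $v_\infty\in\mathbb{R}$
such that $m_N^{\pi_\star}(s)\to v_\infty$ for all $s\in\cS$.
\end{assumption}

A competing policy may profit more than $\pi_\star$ does from the removal of the
terminal cost. The following transversality condition excludes this:
\begin{equation}\label{eq:T}\tag{T}
\tilde V_\pi(s)<\infty\quad\Longrightarrow\quad
\liminf_{N\to\infty}m_N^\pi(s)\le v_\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that every $\pi\in\Pi$
satisfies~\eqref{eq:T} on $\cS$. Let $s\in\cS$, and let $a$ be an action which is
infeasible or gives $s_+\in\cS$ almost surely (for $\cS=\cX$, this is every
action). Then
\begin{equation}\label{eq:main}
\tilde V_\star(s)=V(s)-v_\infty,\qquad \tilde Q_\star(s,a)=Q(s,a)-v_\infty .
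\end{equation}
Moreover, $\pi_\star$ is optimal in $\Pi$, and every
$\tilde\pi_\star\in\Pi$ which is optimal from $s$ satisfies
$Q(s,\tilde\pi_\star(s))=V(s)$. In particular,
$\tilde\pi_\star(s)=\pi_\star(s)$ if $Q(s,\cdot)$ has a unique minimizer.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite},
\[
J_N^\pi(s)\ \ge\ Q(s,\pi(s))-m_N^\pi(s),
\]
the cases $J_N^\pi(s)=+\infty$ and $m_N^\pi(s)=+\infty$ being trivial. For
$\pi_\star$ equality holds as soon as $m_N^{\pi_\star}(s)$ is finite, hence for
all large $N$. Letting $N\to\infty$ and using~\eqref{eq:T} and
Assumption~\ref{ass}, we find for all $\pi\in\Pi$
\begin{equation}\label{eq:chain}
\tilde V_\pi(s)\ \ge\ Q(s,\pi(s))-v_\infty\ \ge\ V(s)-v_\infty
\ =\ \tilde V_{\pi_\star}(s).
\end{equation}
This proves the first identity and the claims on policies. Substituting
$V=\tilde V_\star+v_\infty$ at $s_+$ in~\eqref{eq:key} gives the second identity
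for feasible $a$. For infeasible $a$ both sides are $+\infty$.
\end{proof}

The last equality in~\eqref{eq:chain} does not use~\eqref{eq:T}. Together
with~\eqref{eq:key}, it is what the argument in~\cite{ZGP} establishes.

The proviso on $a$ cannot be omitted, since Assumption~\ref{ass} says nothing
outside $\cS$. For instance, let $s,a\in\{0,1\}$, $s_+=L(s,a)=\max\{s,a\}$,
$\gamma<1$ and $\cS=\{0\}$. Then $v_\infty=0$ and
$\tilde L\equiv\tilde Q_\star\equiv0$, but $Q(0,1)=1/(1-\gamma)$.

\subsection{Gain and Bias Optimality}

Under the hypotheses of Theorem~\ref{thm:main}, $J_N^{\pi_\star}(s)$ has a finite
limit, so the gain $\limsup_N J_N^\pi(s)/N$ vanishes for $\pi=\pi_\star$. A policy
in $\Pi$ with negative gain would have $\tilde V_\pi(s)=-\infty$,
contradicting~\eqref{eq:chain}. The optimal gain is therefore zero, and the bias
criterion of~\cite{ZGP}, the total cost net of the optimal gain, is $\tilde V_\pi$
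itself. Hence $\pi_\star$ is gain and bias optimal in $\Pi$. This is the corrected
form of \cite[Theorems~3 and~4]{ZGP}.

\subsection{Necessity of the Transversality Condition}

To see how much is lost by imposing~\eqref{eq:T}, consider the cost-to-go identity
\begin{equation}\label{eq:togo}
\tilde V_\pi(s)=J_N^\pi(s)+\E_\pi[\tilde V_\pi(s_N)]
\qquad\text{for all $N$, whenever $\tilde V_\pi(s)$ is finite.}
\end{equation}
It is immediate for deterministic systems. By the Markov property and the
theorems of Tonelli and Fubini, it also holds if $\tilde L\ge0$ or if
$\E_\pi[\sum_k|\tilde L(s_k,a_k)|]<\infty$. The next argument is the one used for
nonnegative costs in~\cite[Proposition~4.2]{Ber}.

\begin{proposition}\label{prop:nec}
Suppose that $\tilde V_\star=V-v_\infty$ on $\cX$. Then every $\pi\in\Pi$
obeying~\eqref{eq:togo} satisfies~\eqref{eq:T} on $\cX$.
\end{proposition}

\begin{proof}
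Let $s\in\cX$ and $\tilde V_\pi(s)<\infty$. Then $\tilde V_\pi(s)$ is finite,
being at least $\tilde V_\star(s)$, and all visited pairs are almost surely
feasible. Therefore
\[
m_N^\pi(s)-v_\infty=\E_\pi[\tilde V_\star(s_N)]
\le\E_\pi[\tilde V_\pi(s_N)]=\tilde V_\pi(s)-J_N^\pi(s),
\]
and the lower limit of the right-hand side is zero.
\end{proof}

Consequently, for $\cS=\cX$ and policies obeying~\eqref{eq:togo},
Theorem~\ref{thm:main} covers every instance in which \cite[Theorem~2]{ZGP} is true.

\section{Equivalence under Stability Constraints}\label{sec:stab}

The purpose of~\cite{ZGP} is to optimize over stabilizing policies, with the
notion of stability deliberately left open. We show that for these
policies~\eqref{eq:T} need not be assumed, using a notion which only involves
time averages of expected costs.

A \emph{steady state} is a probability law $\nu$ on feasible pairs with $s\in\cS$,
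under which $s_+$ has the same law as $s$, and $V(s)$ and $\tilde L(s,a)$ are
integrable. We write $\nu[\cdot]$ for the integral. A policy $\pi$ is
\emph{stabilizing from $s$} if, for some steady state $\nu$ and along some
sequence $N\to\infty$,
\begin{equation}\label{eq:stab}
\frac1N J_N^\pi(s)\to\nu[\tilde L],\qquad
\frac1N\sum_{k=0}^{N-1}m_k^\pi(s)\to\nu[V].
\end{equation}
The steady state may depend on $\pi$ and $s$, and need not be that of $\pi_\star$.
The definition includes feasible deterministic trajectories which converge to an
equilibrium pair or a periodic orbit in $\cS$ at which $V$ and $\tilde L$ are
finite and continuous. It also includes stable linear feedbacks in linear
quadratic Gaussian problems with $\cS=\cX$.

\begin{theorem}\label{thm:stab}
Suppose that Assumption~\ref{ass} holds and that $Q(s,\cdot)$ has a unique
minimizer for each $s\in\cS$. Then a policy which is stabilizing from $s\in\cS$
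satisfies~\eqref{eq:T} at $s$. Hence Theorem~\ref{thm:main} applies when $\Pi$
consists of $\pi_\star$ and all policies stabilizing from every $s\in\cS$.
\end{theorem}

\begin{proof}
If $\tilde V_\pi(s)<\infty$, then $\nu[\tilde L]\le0$ by~\eqref{eq:stab}.
Integrating~\eqref{eq:key} gives $\nu[\tilde L]=\nu[Q-V]$. As $Q\ge V$ and the
minimizer is unique, $\nu$ is concentrated on the graph of $\pi_\star$.

The chain driven by $\pi_\star$, with $s_0$ drawn from the state marginal of
$\nu$, is therefore stationary. Along it the variables $V(s_k)$ are integrable
and identically distributed, hence uniformly integrable. So are their conditional
expectations $m_k^{\pi_\star}(s_0)$. These have mean $\nu[V]$ and converge almost
surely to $v_\infty$, so $\nu[V]=v_\infty$. Finally, the lower limit of a sequence
is at most any limit point of its averages, so~\eqref{eq:stab}
gives~\eqref{eq:T}.
\end{proof}

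\subsection{Compact Constraints}

For compact continuous problems, the Krylov--Bogolyubov averaging argument
removes the restriction on the policies altogether.

\begin{corollary}\label{cor:compact}
Suppose that the hypotheses of Theorem~\ref{thm:stab} hold with $\cS=\cX$. Let
$\cZ$ be compact, $L$ continuous on $\cZ$ and $V$ continuous on $\cX$. Let
$\E[\phi(s_+)\mid s,a]$ be continuous on $\cZ$ for each continuous
$\phi:\cX\to\mathbb{R}$. Then the conclusions of Theorem~\ref{thm:main} hold with
$\Pi$ the class of all policies.
\end{corollary}

\begin{proof}
Let $\tilde V_\pi(s)<\infty$, so that the trajectory almost surely stays in $\cZ$.
The averages $\nu_N$ of the laws of $(s_k,a_k)$, $k<N$, converge weakly along a
subsequence to a law $\nu$ on $\cZ$. The set $\cX$ is compact, being the
projection of $\cZ$. Thus, for continuous $\phi$,
\[
\nu_N\big[\E[\phi(s_+)\mid\cdot\,]-\phi\big]
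=\frac{\E_\pi[\phi(s_N)]-\phi(s)}{N}\to0,
\]
so $\nu$ is a steady state. Since $V$ and $\tilde L$ are continuous,
\eqref{eq:stab} holds, and Theorem~\ref{thm:stab} gives~\eqref{eq:T}.
\end{proof}

In particular, for $\cS=\cX$, the original statement is true for every finite MDP
with unique optimal actions.

\subsection{Consequences for MPC}

An MPC scheme keeps its terminal cost, and therefore needs neither
Assumption~\ref{ass} nor~\eqref{eq:T}. We recall the reason
from~\cite[Theorem~1]{KZG}. Let $x_{k+1}=f(x_k,u_k)$ be a model for which $\cX$ is
invariant under $\pi_\star$. Take the terminal cost $V$ and the stage cost
$Q(x,u)-V(f(x,u))$, set to $+\infty$ unless both terms are finite. From
$x_0\in\cX$, an input sequence of finite cost then costs
\[
V(x_0)+\sum_{k=0}^{N-1}\big(Q(x_k,u_k)-V(x_k)\big).
\]
If optimal actions are unique, the scheme returns $\pi_\star$. If it also meets
the stability constraints, it solves the stability-constrained discounted MDP.
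This is the conclusion of \cite[Theorem~6]{ZGP}, once the undiscounted value
functions in its hypotheses are read as $V$ and $Q$ up to constants. We make no
claim about the case in which $\pi_\star$ violates those constraints.

\section{Examples}\label{sec:ex}

In all three examples Assumption~\ref{ass} holds on the whole state space, and
\cite[Theorem~2]{ZGP} fails over the class of all policies.

\subsection{A Scalar LQR}

Consider the example of \cite[Section~3.2]{ZGP} with $\gamma=3/4$:
\[
s_+=2s+a+w,\qquad L(s,a)=s^2+a^2,\qquad w\sim\mathcal{N}(0,W),\quad W\ge0 .
\]
Substitution shows that~\eqref{eq:bellman} is solved by
\[
V(s)=4s^2+12W,\qquad Q(s,a)=V(s)+(3s+2a)^2,\qquad \pi_\star(s)=-\tfrac32 s .
\]
This solution is the optimal one. Indeed, a policy of finite discounted cost has
$\gamma^N\E_\pi[s_N^2]\to0$, so its cost equals
$V(s)+\sum_k\gamma^k\E_\pi[(3s_k+2a_k)^2]$. Under $\pi_\star$ we have
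$s_+=s/2+w$, so the cost is finite and Assumption~\ref{ass} holds with
$v_\infty=52W/3$. The modified cost is
\[
\tilde L(s,a)=-3s^2-4sa-4W .
\]
The policy $\pi\equiv0$ has $\E_\pi[s_k^2]\ge4^ks^2$, whence
\[
J_N^\pi(s)\le-(4^N-1)s^2 .
\]
For $s\ne0$ its total cost and its gain are both $-\infty$. Thus $\pi_\star$ is
not even gain optimal among all policies. By Theorem~\ref{thm:stab}, it is
optimal among the stabilizing ones.

\subsection{Bounded Nonnegative Costs}

The failure does not depend on infinite values or on divergent states. Let
$\gamma<1$, $s\in[0,1]$, $a\in\{0,1\}$ and
\[
s_+=as/2,\qquad L(s,0)=\mathbf{1}_{\{s>0\}},\qquad L(s,1)=1-\gamma+s/4 .
\]
The unique bounded solution of~\eqref{eq:bellman} is $V=\mathbf{1}_{\{s>0\}}$. We
have $Q(s,0)=V(s)$, $Q(0,1)=1-\gamma$, and $Q(s,1)=1+s/4$ for $s>0$. Hence
$\pi_\star\equiv0$ is the only optimal policy. It reaches the origin in one step,
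and $v_\infty=0$.

Here $\tilde L\ge0$, with $\tilde L(s,0)=1$ and $\tilde L(s,1)=s/4$ for $s>0$.
From $s>0$, always playing $a=1$ costs $s/2$, and any other choice costs at
least~$1$. Therefore
\[
\tilde V_\star(s)=\tfrac s2\ne V(s),\qquad
\tilde Q_\star(s,1)=\tfrac s2\ne Q(s,1),\qquad
\tilde\pi_\star(s)=1\ne\pi_\star(s).
\]
All three conclusions fail, although both problems have bounded values and unique
optimal policies. The state even tends to the origin under $\tilde\pi_\star$.
This is why~\eqref{eq:stab} is stated in terms of costs, and why
Corollary~\ref{cor:compact} assumes continuity.

\subsection{Tied Actions}

Let $\gamma<1$, $s,a\in\{0,1\}$, $s_+=as$, $L(s,0)=s$ and $L(s,1)=1-\gamma$. Then
$V(s)=s$, and $\pi_\star\equiv0$ is optimal with $v_\infty=0$. Both actions are
optimal at $s=1$, and $\tilde L(1,1)=0$. Remaining at $s=1$ is stabilizing and has
undiscounted cost $0<V(1)-v_\infty$. Uniqueness therefore cannot be dropped from
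Theorem~\ref{thm:stab} or Corollary~\ref{cor:compact}.

\section{Conclusions}\label{sec:concl}

The equivalence stated in~\cite{ZGP} is false for unrestricted policies. Under the
transversality condition~\eqref{eq:T}, it follows by iterating the Bellman
inequality and taking one limit. The condition is necessary when the equivalence
is required on all of $\cX$ and the cost-to-go identity holds. With unique optimal
actions, the original assumption suffices both for the minimization over
stabilizing policies and for the unrestricted minimization in compact continuous
problems.

\end{document}
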